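\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{parskip}

\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\title{The Defender's Three Decision Types in the Ebel--Mitra Model of Cybersecurity Investment: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ebel and Mitra added a rational Attacker to the Gordon--Loeb model of security investment. The Defender's objective is then non-convex, yet they showed that its optimal decision has one of three types: deter the Attacker, invest nothing, or stop at a single distinguished stationary point. Their result assumes that the marginal effort of defense has a factored form, and that the breach probability is log-convex, with a log convexity parameter that is non-decreasing in the vulnerability wherever the parameter is at most one. We give a short proof under the same assumptions. The original argument treats two ranges of the parameter, proves an auxiliary inequality for each, and then joins the ranges. We replace all of these steps by one power series identity for an elasticity. We also recover the transitions between decision intervals for the two Gordon--Loeb classes of breach functions.
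\end{abstract}

\section{Introduction}

A Defender who spends on security lowers the chance that an attempted breach succeeds, and in doing so changes the number of attempts that are worth an Attacker's while. Gordon and Loeb \cite{GL} modeled the first effect and obtained a convex problem. Ebel and Mitra \cite{EM} modeled both, in a Stackelberg game led by the Defender, and convexity is lost. Their main result \cite[Prop.~5.5]{EM} is that the optimal decision is nevertheless ``all in'', ``none'' or ``some'', and that the initial vulnerability narrows the choice to at most two of these. The hypotheses are a factored form for the marginal effort, and a monotonicity condition on a function $\gamma(s)\ge0$ that measures log convexity; see (\ref{factor}) and (\ref{Gamma}). We reprove the result under these hypotheses as Prop.~\ref{main}.

The difficulty lies in showing that a certain ``gradient function'' $D(s)$ has a single peak. In \cite[Sec.~5.3 and Appendix A.1]{EM} this is done in three stages, by way of a function $H$ with the sign of $D'$.
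\begin{enumerate}
\item For $\gamma\le1$, $H$ is shown to decrease. This uses $(1-s)\log^2(1-s)<s^2$, which is proved by a convexity argument.
\item For $\gamma>1$, $H$ is shown to be negative. This uses $2s+(2-s)\log(1-s)<0$, which is proved by a separate concavity argument.
\item For general $\gamma$, the two conclusions are joined at a point where $\gamma$ crosses $1$.
\end{enumerate}

We work with the elasticity of $D$ instead. With $u=-\log(1-s)$, it is
\[
\frac{sD'(s)}{D(s)}=1-\gamma(s)-\Big(\frac{u^2}{6}+\frac{u^3}{12}+\frac{u^4}{40}+\cdots\Big),
\]
and every coefficient in the bracket is positive. So the elasticity can vanish only where $\gamma<1$. There $\gamma'\ge0$ by hypothesis, so the elasticity is falling, and hence it vanishes at most once. The argument needs no auxiliary inequality, no division into ranges of $\gamma$, and no information about how $\gamma$ meets the level $1$.

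\subsection*{Other Related Work}

The model, the terminology, the reduction to $D$, and the results reproved here are due to Ebel and Mitra. Our references are to the arXiv version of \cite{EM}, which contains the only earlier proof known to us. No result of that paper is assumed below. Log convexity was identified by Baryshnikov \cite{Bar} and Lelarge \cite{Lel} as a sufficient condition for the Gordon--Loeb $1/e$ rule. Majumdar and Chavan \cite{MC} recently found comparable investment regimes in a different Stackelberg model, in which the investment problem is convex.

Our tools are familiar ones. It is folklore that a function of one variable has at most one peak if every stationary point is a strict local maximum. Monotone elasticities serve a similar purpose in pricing and contracting, under the name of increasing generalized failure rates \cite{Lar}. The two inequalities listed above place the logarithmic mean of $1$ and $1-s$ between the geometric and arithmetic means \cite{Car}, and an exponential substitution followed by a Taylor expansion is a standard way to prove such inequalities. What we add is the observation that a single such expansion handles all admissible $\gamma$ at once.

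Sections \ref{s2} and \ref{s3} set out the assumptions and the game, and Sec.~\ref{s4} finds the Attacker's response. Section \ref{s5} contains the entire proof of the main result. Section \ref{s6} treats the transitions as the initial vulnerability varies, and Sec.~\ref{s7} concludes. The Appendix holds supplementary proofs, on which the main result does not depend.

\section{Preliminaries}\label{s2}

\subsection{Breach Probability and Effort Functions}

A system has initial vulnerability $v\in(0,1)$. Effort $z\ge0$ by the Defender reduces the vulnerability to $s=S(z,v)$, where $S(0,v)=v$, $S_z<0$, and $S\to0$ as $z\to\infty$. Solving for $z$ gives the effort function $Z(s,v)$, $0<s\le v$. Following \cite[(2.7)--(2.8)]{EM}, we assume throughout that
\begin{equation}\label{factor}
Z_s(s,v)=-\frac{f(v)}{g(s)},\qquad\text{with } f,\ g,\ f',\ g'>0 \text{ on }(0,1).
\end{equation}

\subsection{Log Convexity}

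Define
\begin{equation}\label{gamma}
\gamma(s)=\frac{s\,g'(s)}{g(s)}-1 .
\end{equation}
Since $S_z=-g(S)/f(v)$, we have $\gamma(S)=SS_{zz}/S_z^2-1$. Thus $\gamma\ge0$ expresses log convexity of $S$ in $z$. The class $\Gamma$ of \cite[(5.8)]{EM} consists of the differentiable functions $\gamma$ on $[0,1]$ such that, for every $s$,
\begin{equation}\label{Gamma}
\gamma(s)\ge0,\qquad\text{and}\qquad \gamma(s)\le1\ \Longrightarrow\ \gamma'(s)\ge0 .
\end{equation}

\subsubsection*{Examples}
Both Gordon--Loeb (GL) classes have $\gamma\in\Gamma$. We allow any $\alpha,\beta>0$.
\begin{itemize}
\item[(i)] GL Class I: $S=v(\alpha z+1)^{-\beta}$, \ $f(v)=v^{1/\beta}$, \ $g(s)=\alpha\beta s^{1+1/\beta}$, \ $\gamma\equiv1/\beta$.
\item[(ii)] GL Class II: $S=v^{\alpha z+1}$, \ $f(v)=-1/\log v$, \ $g(s)=\alpha s$, \ $\gamma\equiv0$.
\end{itemize}

\section{Attacker and Defender: The Model}\label{s3}

The Attacker observes $s$ and selects a real effort $y\ge0$, interpreted as a number of independent attempts. A breach then occurs with probability $T(s,y)=1-(1-s)^y$. The Attacker gains $G>0$ from a breach and pays $c>0$ per unit of effort, so it maximizes $G\,T(s,y)-cy$. Let $T^*(s)$ be the breach probability at its optimum.

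The Defender loses $L>0$ from a breach and pays $d>0$ per unit of effort. It moves first, and solves
\begin{equation}\label{problem}
\Phi^*(v)=\min_{0<s\le v}\Phi(s,v),\qquad \Phi(s,v)=L\,T^*(s)+d\,Z(s,v).
\end{equation}
The effective loss to gain ratio is $R=(L/d)/(G/c)$.

\section{Attacker's Problem: Solution}\label{s4}

From now on we write
\[
u=u(s)=-\log(1-s).
\]
The Attacker's payoff $G(1-e^{-uy})-cy$ is strictly concave in $y$, with derivative $Gue^{-uy}-c$. Its maximizer is $y=0$ if $u\le c/G$, and is given by $e^{-uy}=c/(Gu)$ otherwise. Hence, with $s_P=1-e^{-c/G}$,
\begin{equation}\label{Tstar}
T^*(s)=0\quad\text{for } s\le s_P,\qquad\qquad T^*(s)=1-\frac{c}{Gu}\quad\text{for } s\ge s_P .
\end{equation}
If $v\le s_P$, neither side spends anything. If $v>s_P$, the Defender can prevent all attacks by paying $d\,Z(s_P,v)$, the Price of Deterrence.

\section{Defender's Problem: Analysis and Solution}\label{s5}

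\subsection{The Gradient Function}

Let
\[
D(s)=\frac{(1-s)\log^2(1-s)}{g(s)}=\frac{u^2e^{-u}}{g(s)},\qquad 0<s<1 .
\]
Then $D>0$, and $D(s)\to0$ as $s\to1$ because $g$ increases. Since $u'=e^u$, (\ref{factor}) and (\ref{Tstar}) give
\begin{equation}\label{grad}
\Phi_s(s,v)=\frac{d\,f(v)\,e^u}{u^2}\left[\frac{R}{f(v)}-D(s)\right],\qquad s_P<s<v .
\end{equation}

\subsection{Shape of the Gradient Function}

\begin{proposition}\label{shape}
If $\gamma\in\Gamma$, there is an $\hat s\in[0,1)$ such that $D'>0$ on $(0,\hat s)$ and $D'<0$ on $(\hat s,1)$.
\end{proposition}

\begin{proof}
Let $E(s)=sD'(s)/D(s)$. From $\log D=2\log u-u-\log g$, the identity $su'=e^u-1$, and (\ref{gamma}),
\[
E=\Big(\frac2u-1\Big)(e^u-1)-1-\gamma=\frac{2(e^u-1)}{u}-e^u-\gamma .
\]
The coefficient of $u^n$ in $2(e^u-1)/u-e^u$ is $\frac{2}{(n+1)!}-\frac1{n!}=\frac{1-n}{(n+1)!}$. Therefore
\begin{equation}\label{key}
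E(s)=1-\gamma(s)-P(s),\qquad P(s)=\sum_{n\ge2}\frac{n-1}{(n+1)!}\,u(s)^n ,
\end{equation}
where $P>0$ and $P'>0$ term by term.

At a zero of $E$ we have $\gamma=1-P<1$, hence $\gamma'\ge0$, hence $E'=-\gamma'-P'<0$. So if $E(a)\le0$, then $E$ is negative immediately to the right of $a$. It stays negative, since at a first subsequent zero we would have $E'\ge0$. Take $\hat s=\inf\{s\in(0,1):E(s)\le0\}$; the set is non-empty because $P(s)\to\infty$ as $s\to1$.
\end{proof}

The peak is interior exactly when $\gamma(0)<1$. This is not needed below, and is shown in Appendix A.1.

\subsection{Stationary Points}

Let $\hat D=\sup D\in(0,\infty]$, and
\[
\hat v=\inf\{v\in(0,1): R/f(v)<\hat D\},\qquad \inf\emptyset=1 .
\]
This is the threshold $f^{-1}(R/\hat D)$ of \cite{EM} whenever that expression is defined. As $f$ is continuous and increasing, $v>\hat v$ holds exactly when $R/f(v)<\hat D$.

In that case, by Prop.~\ref{shape}, the falling branch of $D$ meets the level $R/f(v)$ exactly once, at a point $s_1(v)\in(\hat s,1)$. The rising branch meets it at most once, at a point $s_2(v)\in(0,\hat s)$; we put $s_2(v)=0$ if there is no such point. We have therefore found the sign of the bracket in (\ref{grad}).

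\begin{proposition}\label{signs}
Let $\gamma\in\Gamma$. If $v\le\hat v$, then $R/f(v)-D(s)>0$ for all $s\ne\hat s$. If $v>\hat v$, then $R/f(v)-D(s)$ is positive on $(0,s_2(v))$, negative on $(s_2(v),s_1(v))$, and positive on $(s_1(v),1)$.
\end{proposition}

\subsection{The Three Decision Types}

Call the decision $s=s_P$ ``all in'', the decision $s=v$ ``none'', and the decision $s=s_1(v)$ ``some''. The following is the main result of \cite{EM} (Prop.~5.5 with (5.18)--(5.21)), with the endpoints of the Decision Intervals (DI) included.

\begin{proposition}[Ebel--Mitra]\label{main}
Assume (\ref{factor}), $\gamma\in\Gamma$, and $s_P<v<1$. The minimum in (\ref{problem}) is attained, and every minimizer $s^*$ is as follows.
\begin{center}
\begin{tabular}{llll}
DI 1: & $v\le\hat v$ & $s^*=s_P$ & (``all in''),\\[2pt]
DI 2: & $\hat v<v\le s_1(v)$ & $s^*\in\{s_P,v\}$ & (``all in'' or ``none''),\\[2pt]
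DI 3: & $\hat v<v$ and $s_1(v)<v$ & $s^*\in\{s_P,s_1(v)\}$ & (``all in'' or ``some'').
\end{tabular}
\end{center}
In each case $\Phi^*(v)$ is the least value of $\Phi(\cdot,v)$ at the listed points.
\end{proposition}

\begin{proof}
The function $\Phi(\cdot,v)$ is continuous. On $(0,s_P]$ it equals $d\,Z(\cdot,v)$, which strictly decreases. So minimizers exist, and they lie in $[s_P,v]$, where (\ref{grad}) and Prop.~\ref{signs} apply.

If $v\le\hat v$, then $\Phi$ strictly increases on $[s_P,v]$, and $s^*=s_P$. Now let $v>\hat v$ and $s^*>s_P$. Since a small step to the left cannot lower $\Phi$, we have $s_2(v)<s^*\le s_1(v)$. Since a small feasible step to the right cannot lower $\Phi$ either, $s^*=\min\{v,s_1(v)\}$. The last assertion holds because all the listed points are feasible.
\end{proof}

\section{Defender's Investment Policy: Transitions}\label{s6}

\subsection{Fixed Points}

Let $\gamma\in\Gamma$ and $v>\hat v$. The sign of $s_1(v)-v$ separates DI 2 from DI 3. Because $s_1(v)$ lies on the falling branch of $D$,
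\begin{equation}\label{test}
s_1(v)-v\ \text{ is positive if } v\le\hat s,\ \text{ and has the sign of } f(v)D(v)-R\ \text{ if } v>\hat s .
\end{equation}
The Fixed Points of $s_1$ are thus the solutions of $f(x)D(x)=R$ in $(\hat s,1)$. Each such solution exceeds $\hat v$, since $D(x)<\hat D$. The definition of $\hat v$ also gives
\begin{equation}\label{order}
\hat v\ge\hat s\qquad\text{if }\ \hat s=0\ \text{ or }\ f(\hat s)D(\hat s)\le R .
\end{equation}

\subsection{The Two Gordon--Loeb Classes}

Let $\xi(s)=(1-s)\log^2(1-s)/s$, extended continuously by $\xi(0)=\xi(1)=0$. This is $D$ for $g(s)=s$, so it has a single peak, of height $\hat\xi$ at a point $\hat s_\xi\in(0,1)$. The next two statements are \cite[Props.~6.1 and 6.2]{EM}. Their proofs are in Appendix A.2.

\begin{proposition}\label{classI}
For GL Class I, the sign of $s_1(v)-v$ on $(\hat v,1)$ is:
\begin{itemize}
\item[(i)] negative throughout, if $\hat\xi<R\alpha\beta$;
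\item[(ii)] negative, positive, then negative, with two Fixed Points, if $\xi(\hat s)<R\alpha\beta<\hat\xi$;
\item[(iii)] positive, then negative, with one Fixed Point, if $R\alpha\beta<\xi(\hat s)$.
\end{itemize}
\end{proposition}

\begin{proposition}\label{classII}
For GL Class II, the sign of $s_1(v)-v$ on $(\hat v,1)$ is:
\begin{itemize}
\item[(i)] positive throughout, if $\alpha R\le\hat\xi/(-\log\hat s_\xi)$;
\item[(ii)] negative, then positive, with one Fixed Point, otherwise.
\end{itemize}
\end{proposition}

\subsection{Other Breach Functions}

For general $f$ the number of Fixed Points cannot be bounded. Take $g(s)=s$ and an interval $[a,b]\subset(\hat s,1)$. On this interval $R/D$ has positive derivative and exceeds $R/\hat D$. For any $N$, the same is true of $f(x)=R/D(x)+\varepsilon\sin Nx$ once $\varepsilon>0$ is small enough. Extend $f$ smoothly to $[0,1]$ with $f>0$, $f'>0$ and $f(\hat s)>R/\hat D$. Then $S(z,v)=ve^{-z/f(v)}$ satisfies all the assumptions, and every zero of $\sin Nx$ in $[a,b]$ is a Fixed Point. The uniqueness assertion in \cite[Sec.~6.4]{EM} therefore needs a further condition on $f$. Proposition \ref{main} is unaffected.

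\section{Conclusions}\label{s7}

For factored marginal effort and $\gamma\in\Gamma$, the three decision types follow from the identity (\ref{key}). It separates the defense technology, which enters through $\gamma$, from the Attacker's response, which contributes the parameter-free term $1-P$. That term decreases from the value $1$. This explains the threshold in the definition of $\Gamma$: where $\gamma\ge1$ the two terms cannot balance, so the slope of $\gamma$ is immaterial there. A natural next question is which models of dependent attempts lead to an Attacker's term that is also monotone.

\section*{Appendix}

\subsection*{A.1}

\textit{Location of the peak.} Let $\gamma\in\Gamma$. By (\ref{key}), $D'(s)/D(s)=(1-\gamma(0))/s+O(1)$ as $s\to0$. Hence $D(s)\sim Cs^{1-\gamma(0)}$ for some $C>0$.

If $\gamma(0)<1$, then $D(0+)=0$. So $\hat s>0$, and $s_2(v)>0$ for all $v>\hat v$.

If $\gamma(0)>1$, then $D(0+)=\infty$. So $\hat s=0$, $\hat D=\infty$ and $\hat v=0$.

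If $\gamma(0)=1$, then $\gamma\ge1$ everywhere. Indeed, suppose $\gamma(b)<1$, and let $a$ be the last point before $b$ with $\gamma(a)=1$. By (\ref{Gamma}), $\gamma$ is non-decreasing on $[a,b]$, a contradiction. Thus $E<0$, so $\hat s=0$ and $\hat D=C$.

\subsection*{A.2}

\textit{Proof of Prop.~\ref{classI}.} Here $fD=\xi/(\alpha\beta)$. By (\ref{key}), $P(\hat s_\xi)=1$, while either $\hat s=0$ or $P(\hat s)=1-1/\beta$. Hence $\hat s<\hat s_\xi$, and on $(\hat s,1)$ the function $\xi$ climbs from $\xi(\hat s)$ to $\hat\xi$ and then falls to $0$. In the three cases, the successive signs of $fD-R$ on this interval are $(-)$, $(-,+,-)$ and $(+,-)$. Now apply (\ref{test}), noting that $\hat v\ge\hat s$ in cases (i) and (ii) by (\ref{order}). \qed

\textit{Proof of Prop.~\ref{classII}.} Here $\hat s=\hat s_\xi$. The function $m(x)=u(x)/x=\sum_{n\ge0}x^n/(n+1)$ is positive and increasing. Hence
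\[
\alpha f(x)D(x)=\frac{\xi(x)}{-\log x}=u(x)\,\frac{m(x)}{m(1-x)}
\]
strictly increases on $(\hat s,1)$, from $\hat\xi/(-\log\hat s_\xi)$ to $\infty$. The successive signs of $fD-R$ there are $(+)$ in case (i) and $(-,+)$ in case (ii). Apply (\ref{test}), together with (\ref{order}) in case (ii). \qed

\end{document}
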